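# Negative Latin square type partitions of $\mathbb F_p^n$ with prescribed densities in $\mathbb Z[1/p]$, with applications to bent partitions, codes and codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial difference sets of Latin square type are easily obtained from spreads, whereas few constructions of negative Latin square type are known. Fix a prime $p$ and positive $\delta_0,\dots,\delta_k\in\mathbb Z[1/p]$ with sum $1$, where $k\ge1$, and write $q=p^{n/2}$. We prove that, for all sufficiently large even $n$, the set $\mathbb F_p^n\setminus\{0\}$ has a partition into negative Latin square type partial difference sets with parameters $r_0=\delta_0q-1$ and $r_i=\delta_iq$ $(i\ge1)$ if and only if $p-1$ divides every $2r_i$. Hence there are ternary bent partitions of every depth $3^m$ whose bent functions are weakly regular but not regular. The proof determines when a function and its Fourier transform can take values in fixed finite sets of rational vectors, with multiplicities of the form $\delta q^2+\nu q$ for fixed $\delta,\nu\in\mathbb Z[1/p]$, $\delta>0$. It also gives codebooks with prescribed cross-correlation distributions, and it disproves a conjecture of Kiermaier, Kurz, Solé, Stoll and Wassermann on binary three-weight codes. The results are existence statements, and we do not estimate how large $n$ must be.

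## I. Introduction

An $(N,K)$ codebook is a set of $N$ unit vectors in $\mathbb C^K$. One wants its cross-correlation amplitudes to be known exactly and to be close to the Welch bound [2]. A set $D\subseteq\mathbb F_p^n$ of size $K$ defines the codebook
$$\mathcal C_D=\{K^{-1/2}(\zeta^{a\cdot x})_{x\in D}:a\in\mathbb F_p^n\},\qquad \zeta=e^{2\pi\sqrt{-1}/p}.$$
Its cross-correlations are the numbers $\chi_a(D)/K$, where $\chi_a(D)=\sum_{x\in D}\zeta^{a\cdot x}$.

Wei, Wang, Fu and Yin [1] constructed asymptotically optimal codebooks from vectorial dual-bent functions $F:\mathbb F_p^n\to\mathbb F_{p^m}$, $p$ odd. Their Theorems 1, 7 and 8 require that $(F_\alpha)^*=(F^*)_\alpha$ and that all components have the same sign $\varepsilon$. For $\varepsilon=1$, spreads supply such functions for every $m$. The sign $\varepsilon=-1$ is possible only for $p=3$, and we know of no earlier example with $m\ge2$.

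This gap is part of an older problem. The level sets of such a function would be partial difference sets of negative Latin square type, a family of parameters introduced by Mesner [3]. The main sources of these sets are elliptic quadrics [4], [5], uniform cyclotomy [6], and further constructions from quadratic forms and weakly regular bent functions [7]–[10]. Product constructions carry known examples to other groups [11]–[13]. Partitions into parts of equal density are the NLP-packings of Jedwab and Li [12]. To our knowledge, all earlier ones have at most four parts.

The difficulty lies at the origin. In the Maiorana–McFarland and spread constructions, a function $f$ is constant on a subspace of half dimension, and its normalized Fourier transform $\hat f$ is constant on the orthogonal subspace. This forces $f(0)=\hat f(0)$. Negative Latin square type requires $f(0)=-\hat f(0)$.

In this paper, we remove this restriction. Theorem 1 gives necessary and sufficient conditions for the existence, in all large even dimensions, of a function $f$ for which the values and multiplicities of $f$ and $\hat f$ are prescribed as in the abstract. The values $f(0)$ and $\hat f(0)$ are prescribed separately. Table I lists the consequences. The first row includes the parameters $r=q/8$ for $p=2$ and $r=q/9$ for $p=3$, which appear to be new. The last row disproves [16, Conjecture 3.3].

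**Table I.** The objects obtained in this paper ($q=p^{n/2}$; $n$ is even and sufficiently large in terms of the other data)

| Object | Parameters | Conditions | Reference |
|---|---|---|---|
| Partition into negative Latin square type sets | $r_0=\delta_0q-1$, $r_i=\delta_iq$ | $\delta_i\in\mathbb Z[1/p]$, $\delta_i>0$, $\sum\delta_i=1$, $(p-1)\mid 2r_i$ | Theorem 2 |
| Bent partition with $\varepsilon=-1$ | depth $3^m$ | $p=3$, $m\ge1$ | Theorem 3 |
| Codebook over the $p$-th roots of unity | $(q^2,\ \delta q(q+1))$ | $\delta\in\mathbb Z[1/p]$, $0<\delta<1$, $(p-1)\mid2\delta q$ | Theorem 4 |
| Projective three-weight code with $w_1+w_2+w_3=\frac{3K}2$ and $w_2\ne\frac K2$ | length $K=\frac7{16}q^2-\frac12q$, dimension $n$ | $p=2$ | Theorem 5 |

Several ingredients come from earlier work. We describe a function by its Fourier coefficients on the cosets of a subspace, as in McFarland's construction [19], and we use Dillon's partial spread function [20]. Lemma 1(ii) is Wilson's cyclotomic method [21]. The plan of first finding a solution with signed multiplicities and then removing the signs comes from design theory [22], [23]. Lemma 3 is in the spirit of the tiling arguments of [24].

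Section II contains the preliminaries. Section III proves two geometric lemmas. Section IV studies the pieces from which our functions are assembled, and Section V gives the main construction. Section VI contains the applications, and Section VII concludes the paper.

## II. Preliminaries

### A. Notations

- $p$ is any prime, $R=\mathbb Z[1/p]$ and $O=R[\zeta]$. The elements $\zeta,\dots,\zeta^{p-1}$ form an $R$-basis of $O$.
- For vectors over $R$, $x\equiv y$ means that all entries of $x-y$ lie in $(p-1)R$. In particular $p^j\equiv1$ for all $j\in\mathbb Z$.
- A *space* is a finite-dimensional vector space over $\mathbb F_p$ with a non-degenerate inner product. A *line* is a subspace of dimension one.
- $\sum'$ is a sum over one nonzero representative of each line.
- A family of vectors is *projective* if they are nonzero and pairwise non-proportional.
- For a function $f$ on a space $V$, $\hat f(a)=|V|^{-1/2}\sum_xf(x)\zeta^{-a\cdot x}$.
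- The *law* of a map $g:F\to S$ is $(|g^{-1}(s)|/|F|)_{s\in S}$. Every probability vector in $R^S$ is the law of a map on some space.
- For $S\subset\mathbb Q^d$ and $\pi\in R^S$, put $m_1(\pi)=\sum\pi_ss$ and $m_2(\pi)=\sum\pi_sss^T$. The unit vectors of $R^S$ are denoted by $e_s$.

### B. Character sums over finite fields

We use Weil's bound [18, Theorem 5.41] in the following form. Let $c_1,\dots,c_k\in\mathbb F_Q$ be distinct, and let $\theta_1,\dots,\theta_k$ be multiplicative characters, not all trivial, with $\theta_i(0)=0$. Then $|\sum_t\prod_i\theta_i(t+c_i)|\le k\sqrt Q+k$.

**Lemma 1.** *Let $v_1,\dots,v_k$ be a projective family in a space $U$.*

(i) *Let $Q$ be a large power of $p$, let $M=(Q-1)/(p-1)$, and let $\mu_M\le\mathbb F_Q^*$ have order $M$. Let $\Omega$ be the set of linear maps $\omega:U\to\mathbb F_Q$ with all $\omega(v_i)\in\mu_M$. Then $\Omega\neq\emptyset$. If $\prod\omega(v_i)^{n_i}=1$ for all $\omega\in\Omega$, then $M$ divides every $n_i$.*

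(ii) *Suppose $k=(p^a-1)/(p-1)$. For every large multiple $N$ of $a$, the lines of $\mathbb F_p^N$ can be partitioned into images of $\{\langle v_1\rangle,\dots,\langle v_k\rangle\}$ under injective linear maps $U\to\mathbb F_p^N$.*

*Proof.* Let $D=\dim U$. For characters $\theta_i$ that are not all trivial,
$$\sum_{\omega\in\mathrm{Hom}(U,\mathbb F_Q)}\ \prod_i\theta_i(\omega(v_i))=O(Q^{D-1/2}).\tag{1}$$
To see this, fix an injective $\omega_1$ and average over $\omega\mapsto\omega+t\omega_1$, $t\in\mathbb F_Q$. The ratios $\omega(v_i)/\omega_1(v_i)$ are distinct for all but $O(Q^{D-1})$ maps $\omega$, and then Weil's bound applies to the sum over $t$.

By (1), a positive proportion of all $\omega$ send the $v_i$ into prescribed cosets of a subgroup of fixed index. This gives $|\Omega|\gg Q^D$. If $M$ does not divide some $n_i$, choose $\theta$ faithful on $\mu_M$. Then (1) gives $\sum_{\omega\in\Omega}\theta(\prod\omega(v_i)^{n_i})=O(Q^{D-1/2})$, which proves (i).

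For (ii), the subgroup $H$ of index $k$ in $\mathbb F_{p^N}^*$ contains $\mathbb F_p^*$. Almost all $\omega$ are injective, so some injective $\omega$ sends the $v_i$ into distinct cosets of $H$. The maps $b\omega$, $b\in H/\mathbb F_p^*$, give the partition. ∎

### C. Partial difference sets and bent partitions

Let $n$ be even and $q=p^{n/2}$. A set $D\subseteq\mathbb F_p^n\setminus\{0\}$ is a *partial difference set of negative Latin square type* with parameter $r$ if $|D|=r(q+1)$ and $\chi_a(D)\in\{r,r-q\}$ for all $a\ne0$. Its Cayley graph is strongly regular with parameters $(q^2,\,r(q+1),\,r^2+3r-q,\,r^2+r)$. A partition of $\mathbb F_p^n\setminus\{0\}$ into such sets is an amorphic association scheme [17, Theorem 3].

A partition of $\mathbb F_p^n$ into $p^m$ sets is a *bent partition* of depth $p^m$ if every $p$-ary function that is constant on the sets, and takes each value on $p^{m-1}$ of them, is bent [14], [15]. For vectorial dual-bent functions we use the terminology of [1].

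## III. Some results on networks

A *network* is a finite bipartite multigraph, whose two kinds of vertices are written $r$ and $c$, with the following data. Each vertex $v$ has a space $F_v$. Each edge $e=rc$ has vectors $\alpha_e\in F_r$ and $\beta_e\in F_c$. The vectors at each vertex form a projective family.

A *placement* in a pair of spaces $(X,Y)$ consists of *positions* $y_r\in Y$, $u_c\in X$ and linear maps $\ell_r:F_r\to X$, $\ell_c:F_c\to Y$ such that
$$\ell_r(\alpha_e)=u_c,\qquad \ell_c(\beta_e)=y_r\qquad\text{for every edge }e=rc.$$
Sums and linear images of placements are placements. A placement is *proper* if all maps $\ell_v$ are injective and the families $(y_r)$ and $(u_c)$ are projective.

Let $E$ be the edge set and $G=(\mathbb Z/M)^E$. The *$M$-cover* has vertices $(v,g)$, $g\in G$. A copy of the edge $e=rc$ joins $(r,g)$ to $(c,g+e)$, and the spaces and vectors are unchanged. The cover has no multiple edges.

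A *frame* is a network with a placement in a pair $(X_0,Y_0)$, called its *labels*, and a set of *inner* vertices. The other vertices are *outer*. We require the following.

- The positions of the inner vertices of each kind form a projective family.
- Each inner vertex $v$ has a subspace $F'_v\le F_v$ that contains no edge vector and on which $\ell_v$ is injective.

Every network is a frame with $X_0=Y_0=0$ and no inner vertices. Let $\varphi$ be a pair of linear maps $X_0\to X$, $Y_0\to Y$. In a placed cover, an inner vertex $(v,g)$ *follows* $\varphi$ if its position and its map on $F'_v$ are obtained by applying $\varphi$ to the labels of $v$.

For an inner vertex $v$, put $K_v=F'_v$. For an outer vertex $v$, let $K_v$ be the span of the vectors of its edges to inner vertices. A frame is *separated* if both of the following hold.

- No edge joins two inner vertices.
- At every vertex $v$, the vectors of the edges to outer vertices have nonzero images in $F_v/K_v$, and any two of these images are equal or non-proportional.

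**Lemma 2.** *Fix a frame. Let $a$ be a large prime and $M=(p^a-1)/(p-1)$.*

(i) *The $M$-cover has a proper placement in which the inner vertices $(v,g)$ follow a pair $\varphi_g$. Both maps of $\varphi_g-\varphi_{g'}$ are injective for $g\ne g'$.*

(ii) *If the frame is separated, the cover has a placement in which all inner vertices follow the zero pair and all outer vertices have nonzero positions.*

*Proof.* We construct the part $(u_c,\ell_r)$. The part $(y_r,\ell_c)$ is obtained by exchanging the two kinds of vertices and replacing $g$ by $-g$.

(i) Take the direct sum of $X_0$, all spaces $F_r$, and a line $\langle \bar u_c\rangle$ for each outer $c$. Identify each $F'_r$ with its image in $X_0$, and call the result $U$. For inner $c$, let $\bar u_c\in X_0$ be its label. The vectors $\alpha_e$ and $\bar u_c$ form a projective family. Extend it to a set of representatives of all lines of $U$, and let $\Omega$ be as in Lemma 1(i), with $Q=p^a$. Every $\omega\in\Omega$ is injective. Put
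$$\chi_\omega(g)=\prod_{e=rc}\big(\omega(\alpha_e)/\omega(\bar u_c)\big)^{g_e},\qquad \Psi_g(x)=\big(\omega(x)\chi_\omega(g)\big)_{\omega\in\Omega}.$$
Give $(c,g)$ the position $\Psi_g(\bar u_c)$, and give $(r,g)$ the map $\Psi_g|_{F_r}$. Since $\Psi_g(\alpha_e)=\Psi_{g+e}(\bar u_c)$, this is a placement, and its maps are injective.

Suppose that $\Psi_g(\bar u_c)=t\Psi_{g'}(\bar u_{c'})$ with $t\in\mathbb F_p^*$. Then $t\in\mu_M$, so $t=1$ because $\gcd(M,p-1)=1$. By Lemma 1(i), the exponents of the $\omega(\alpha_e)$ give $g=g'$, and then $c=c'$. The same lemma shows that for $g\neq g'$ some $\omega$ has $\chi_\omega(g)\ne\chi_\omega(g')$. Thus we can take $\varphi_g=\Psi_g|_{X_0}$.

(ii) Take the direct sum of the spaces $F_r/K_r$ and the lines $\langle\bar u_c\rangle$ for outer $c$. By separation and Lemma 1(i), some $\omega$ maps into $\mu_M$ all these $\bar u_c$ and all $\alpha_e$ whose edge ends at an outer $c$. Use the same formulas with this one $\omega$, omitting the factors of $\chi_\omega$ for edges at inner $c$. Place the inner vertices $(c,g)$ at $0$. ∎

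A cover contains many copies of the inner part. The next lemma arranges covers so that all copies but one occur in pairs.

**Lemma 3.** *For every separated frame there are spaces $X\supseteq X_0$ and $Y\supseteq Y_0$, a finite set $\Phi$ of injective pairs containing the inclusion $\iota$, and finitely many properly placed covers, called blocks, each with a sign, such that the following hold.*

(i) *The images of distinct members of $\Phi$ meet only in $0$.*

(ii) *In each block the inner vertices $(v,g)$ follow a member of $\Phi$ that depends only on $g$, and distinct $g$ give distinct members.*

(iii) *Each $\varphi\ne\iota$ occurs in exactly one positive and one negative block. The pair $\iota$ occurs in exactly one block, which is positive.*

(iv) *The outer vertices of all blocks lie on distinct lines, outside the images of the members of $\Phi$.*

*Proof.* Apply Lemma 2 with two distinct primes $a$. The two groups $G$ have coprime orders. For large spaces $X',Y'$, put $\mathcal G=\mathrm{Hom}(X_0,X')\times\mathrm{Hom}(Y_0,Y')$. A *tile* is a set $\{x+\psi\varphi_g:g\in G\}\subseteq\mathcal G$, where $(\varphi_g)$ comes from one of the two covers, $x\in\mathcal G$, and $\psi$ is an injective pair. The difference of two distinct points of a tile is injective.

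The tiles span an ideal of the group ring $\mathbb Z[\mathcal G]$, and we claim that it is the whole ring. Otherwise some ring homomorphism to a field kills every tile. Its restriction to $\mathcal G$ is trivial on the kernel of a linear functional. This kernel contains $\mathrm{Hom}(X_0,X'')\times\mathrm{Hom}(Y_0,Y'')$ for subspaces $X'',Y''$ of codimensions at most $\dim X_0$ and $\dim Y_0$. It therefore contains tiles of both sizes. Both sizes then vanish in the field, a contradiction.

Write $-[0]=\sum_i\epsilon_i[B_i]$ with tiles $B_i$ and $\epsilon_i=\pm1$. For each $i$, adjoin new direct summands to $X'$ and $Y'$, and choose in them a tile $C_i$ containing $0$. For each $x\in\mathcal G$, pair the indices $i$ with $x\in B_i$ so that paired indices have opposite signs. One negative index $i_0$ remains at $x=0$. Take the following signed tiles.

- The tiles $B_i+c$ for $c\in C_i\setminus\{0\}$, with sign $\epsilon_i$.
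- For each pair $\{i,j\}$ at $x$, in both orders, the tiles $x+c+C_j$ for $c\in C_i\setminus\{0\}$, with sign $-\epsilon_i$.
- The tile $C_{i_0}$, with positive sign.

The point $0$ is covered once, positively. Every other point used has the form $x+c_i$ or $x+c_i+c_j$ with nonzero $c_i\in C_i$, $c_j\in C_j$, and it is covered once with each sign. Two distinct points either differ in some $C_i$-component, or differ only by two points of one $B_i$. In both cases their difference is injective.

Let $\Phi$ consist of the pairs $(\iota,x)$ into $(X_0\oplus X',Y_0\oplus Y')$, where $x$ runs over the points used. Then (i) holds. For a tile $\{x+\psi\varphi_g\}$, place its cover by
$$\big(\text{labels},\ \ x\circ\text{labels}+\psi\circ(\text{placement of Lemma 2(i)}),\ \ \text{placement of Lemma 2(ii)}\big).$$
The third component lies in new summands that are used by this block only. The placement is proper because it has a proper linear image. Statements (ii) and (iii) follow from the choice of tiles, and the third component gives (iv). ∎

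## IV. Some results on rows and columns

Let $S,S^*\subset\mathbb Q^d$ be finite sets with at least two elements, and let $s_0\in S$ and $s_0^*\in S^*$. Let $\delta\in R^S$ and $\delta^*\in R^{S^*}$ be probability vectors with positive entries. Let $\nu\in R^S$ and $\nu^*\in R^{S^*}$ have entry sum $0$. We consider the following conditions.

- **(C1)** $S-S$ and $S^*-S^*$ generate the same $R$-module.
- **(C2)** $m_1(\delta)=m_1(\delta^*)=0$ and $m_2(\delta)=m_2(\delta^*)$.
- **(C3)** $m_1(\nu)=s_0^*$, $m_1(\nu^*)=s_0$ and $m_2(\nu)=m_2(\nu^*)$.
- **(C4)** $\delta+\nu\equiv e_{s_0}$ and $\delta^*+\nu^*\equiv e_{s_0^*}$.

They are assumed throughout this section. By (C2), the module in (C1) contains $S$ and $S^*$. It is free, so after a change of coordinates we may take it to be $R^d$. Put $C=m_2(\delta)\neq 0$.

Fix an $R$-linear map $\lambda:R^d\to R^S$ such that $\lambda(e)$ has entry sum $0$ and $m_1(\lambda(e))=e$. Fix $\lambda^*$ in the same way. Choose $\epsilon>0$ so that $\delta+\lambda(e)$ and $\delta^*+\lambda^*(e)$ are positive whenever $|e|\le p^2\epsilon$.

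### A. Rows, columns and packings

Let $Z$ be a space of dimension $2h$, where $h$ is large, and let $W$ be the set of maps $Z\to O^d$. For $t\in\mathbb F_p^*$, let $\tau_t$ act on $W$ by $\zeta\mapsto\zeta^t$, and put $(\tau_t^*a)(z)=\tau_t(a(t^{-1}z))$. Then $\widehat{\tau_t^*a}=\tau_t\hat a$, and the two actions commute. Put
$$\mathrm{Tr}=\sum_t\tau_t,\qquad \|a\|^2=\max_t\sum_z|\tau_ta(z)|^2 .$$
This norm is invariant under $\zeta$, $\tau_t$, $\tau_t^*$ and the Fourier transform. We call $a$ *small* if $\|a\|\le\epsilon$, and *tiny* if $\|a\|\le\epsilon/3$.

A *row* on a space $F$ is a map $\kappa:F\to W$ with $\kappa(x)(z)\in S$ for all $x,z$. A *column* is a map $\kappa:F\to W$ with $\widehat{\kappa(v)}(w)\in S^*$ for all $v,w$. Their *coefficients* are defined by
$$\kappa(x)=\sum_\alpha\kappa_\alpha\zeta^{\alpha\cdot x}\ \ \text{(rows)},\qquad \kappa(v)=\sum_\beta\kappa_\beta\zeta^{-\beta\cdot v}\ \ \text{(columns)}.$$
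Thus $\kappa_{t\alpha}=\tau_t\kappa_\alpha$ for rows, and $\kappa_{t\beta}=\tau_t^*\kappa_\beta$ for columns.

Everything said about rows has a *mirror image* for columns, with the same proof. It is obtained by replacing $a$ by $\hat a$ and exchanging starred and unstarred symbols.

The *slices* of a row are the maps $x\mapsto\kappa(x)(z)$. A row is *balanced* if every slice has law $\delta$, and then $\kappa_0=0$. It is *good* if it is balanced and all its coefficients are small. The elements $\tau_t^*\kappa_\alpha$ are the coefficients of a *conjugate* row, which arises from $\kappa$ by permuting slices and arguments. We use two operations.

- *Flattening.* Let $F=F'\oplus F''$, and let $\pi:\mathbb F_{p^k}\to F''$ be linear and onto. Replace $\kappa(x)$ by $\kappa(x+\pi(x_1x_2))$, with new variables $x_1,x_2\in\mathbb F_{p^k}$. This keeps the laws of the slices and the coefficients at $\alpha\in F'$. Every other coefficient $a$ is replaced by $p^{2k}$ coefficients of the form $\zeta^jp^{-k}a$.
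- *Filling.* Given probability vectors $\pi_{x,z}\in R^S$ for $(x,z)\in F'\times Z$, choose maps $g_{x,z}$ with these laws. Put $\kappa(x,\xi)(z)=g_{x,z}(\xi_{x,z})$, with a separate variable $\xi_{x,z}$ for each $(x,z)$. The coefficients at $\alpha\in F'$ are those of the *background* $\mu(x)(z)=m_1(\pi_{x,z})$. Each other coefficient is supported on one $z$, and we make it tiny by flattening the $g_{x,z}$. If $\mu:F'\to(R^d)^Z$ has mean zero and $|\mu(x)(z)|\le p^2\epsilon$, then $\pi_{x,z}=\delta+\lambda(\mu(x)(z))$ gives a balanced row with background $\mu$.

For a matrix $A:X\times Y\to W$, its row $y$ is the function $x\mapsto\sum_uA(u,y)\zeta^{u\cdot x}$. Its column $u$ is the function $v\mapsto\sum_yA(u,y)\zeta^{-y\cdot v}$. We call $A$ a *packing* if $A(tu,t'y)=\tau_t\tau^*_{t'}A(u,y)$ and each of its rows and columns is zero or balanced. The *support* of a packing consists of the lines of $Y$ with nonzero rows and the lines of $X$ with nonzero columns. By Parseval's identity there are equally many of each, and this number is the *size*. Packings with disjoint supports can be added, and injective linear maps carry packings to packings.

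A frame is *matched* if the following hold.

- Its vertices $r$ and $c$ are good rows $\kappa^r$ and good columns $\kappa^c$ on the spaces $F_r$ and $F_c$.
- The edge vectors at $v$ represent exactly the lines outside $F'_v$ that have a nonzero coefficient. Here $F'_v=0$ for outer $v$.
- $\kappa^r_{\alpha_e}=\kappa^c_{\beta_e}$ for every edge $e=rc$.

A network that satisfies these conditions with all $F'_v=0$ is *closed*. A properly placed cover of a closed network gives a packing: put $\tau_t\tau_{t'}^*\kappa^r_{\alpha_e}$ at $(tu_c,t'y_r)$ for each edge $e=rc$.

### B. Existence of closed networks

**Lemma 4.** *Every good row and every good column is a vertex of a closed network.*

*Proof.* Let $[a]$ be the orbit of $a$ under $\zeta$ and all $\tau_t,\tau_t^*$. A *spectrum* is a finite nonnegative rational combination of orbits, with $[0]=0$. The spectrum of a balanced row is $\sum'[\kappa_\alpha]$. Taking all translates, conjugates and choices of representatives spreads the coefficients of a row evenly over their orbits. Hence, if some good rows and some good columns have the same total spectrum, they lie in a closed network.

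Put $D[a]=p^2[a/p]$. Let $\mathcal K$ be the cone of spectra $P$ such that, for all large $k$, $D^kP$ is a nonnegative rational combination of spectra of balanced rows. By flattening, one value of $k$ suffices. Also $D\mathcal K=\mathcal K$. Let $\mathcal K^*$ be the mirror image. A *move* replaces a multiple of the left side of
$$\sum_{j\in\mathbb F_p}[a_j]\ \longrightarrow\ \frac1p\sum_{v\in\mathbb F_p}\Big[\sum_ja_j\zeta^{-jv}\Big]\tag{2}$$
by the same multiple of the right side.

*Step 1. If $P,E\in\mathcal K$, $E\ne0$, and $P'$ arises from $P$ by a move, then $P'+E\in\mathcal K$.*

After applying a power of $D$ and scaling, $P$ and $E$ are sums of spectra of balanced rows. Split $P$ into tuples $(a_j)$. A term not involved in the move forms a tuple $(a,0,\dots,0)$, which (2) leaves unchanged. After spreading the rows and the tuples over orbits, we can match their entries. This gives a network whose vertices $r$ are the rows and whose vertices $c$ are the tuples, with $F_c=\mathbb F_p^2$ and edge vector $(1,j)$ for each $a_j\ne0$.

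Place a cover properly by Lemma 2. Take many independent copies of its positions $y_r$, and add a bounded number of vectors to obtain a projective family of size $(p^a-1)/(p-1)$. By Lemma 1(ii), disjoint injective linear images of the set $\{y_r\}$ cover all but an arbitrarily small proportion of some $\mathbb F_p^k$. Give each image its own copy of the space containing the $u_c$, and put the row $\kappa^r(\ell_r^Tx)$ at the image of $y_r$. At each remaining $y\in\mathbb F_p^k$ put a fixed row occurring in $E$, in new variables. Let $E_0$ be the spectrum of that row.

The result is a balanced row in the variables $(x,y)$. Its coefficient at $(u_c,v)$ is $p^{-k}\sum_ja_j\zeta^{-v\cdot\ell_c(1,j)}$. Its spectrum is therefore $p^{-k}D^k(n_1P'+n_2E_0)$, with $n_2/n_1$ arbitrarily small. Adding $E-(n_2/n_1)E_0$ to $P'+(n_2/n_1)E_0$ proves the claim.

*Step 2.* Let $\sim$ be the equivalence of spectra generated by moves and by replacing multiples of $[a]$ with multiples of $D[a]$. The conclusion of Step 1 holds whenever $P\sim P'$. Indeed, we can iterate Step 1 by dividing $E$ into parts. The move with all $a_j$ equal turns $[a]$ into $D^{-1}[a]$. Applying this to all other terms and using $D\mathcal K=\mathcal K$ turns $[a]$ into $D[a]$. Finally, performing (2) twice gives $D^{-1}\sum[a_j]$, so moves can be reversed.

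*Step 3.* Regard $a\in W$ as a vector of length $d|Z|$. Let $\Gamma[a]$ be the average of $aa^H$ over the orbit, and extend $\Gamma$ linearly. Call $P$ *scalar* if $\Gamma(P)$ is a rational multiple of $C\otimes I$. Let $E$ and $E^*$ be the spectra of a balanced row and a balanced column with independent slices. Both are scalar. We claim that
$$P+E\in\mathcal K\quad\text{and}\quad P+E^*\in\mathcal K^*\qquad\text{for every scalar }P.\tag{3}$$

Let $J(a)$ be the class of $[a]$ in the rational span of the orbits modulo $\sim$. In (2), adding $(a)_j$ to the tuple changes only the term $v=0$ on the right, and adding $(b\zeta^j)_j$ changes only the term $v=1$. Hence the mixed difference $\Delta_a\Delta_bJ(a_0)$ does not depend on $a_0$. Since $J(pa)=p^2J(a)$, the map $J$ is a quadratic form. Since $J(\zeta a)=J(a)$, it is a linear function of $aa^H$, and so of $\Gamma[a]$. Therefore $\Gamma(P)=\Gamma(cE)$ implies $P+P_1\sim cE+P_1$ for some spectrum $P_1$.

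Consider the set of $a$ that occur with positive weight in some spectrum equivalent to $E$, together with $0$. It is closed under addition, by (2), and under multiplication by $\zeta$ and $1/p$. It contains the coefficients of the row defining $E$, which generate $W$ over $O$. So it is all of $W$.

Thus $E\sim\frac1NP_1+P_2$ for some integer $N$ and some spectrum $P_2$, whence $E+\frac1NP\sim E+\frac cNE$. Using this $N$ times gives $E+P\sim(1+c)E$. We apply this with $E/2$ in place of $E$, and Step 2 gives (3).

*Step 4.* Let $\kappa$ be a good row. Translate its slices independently in all possible ways. The resulting rows are good, and their total spectrum $P$ is scalar. For each term $[a]$ of $P$, fill a column with background $\sum_t\tau_t^*(a\zeta^{-v})$, $v\in\mathbb F_p$. Let $P+P_3$ be the total spectrum of these columns.

After the Fourier transform on $Z$, the matrix $\Gamma(P_3)$ is block diagonal, and the diagonal blocks of $\Gamma(P+P_3)$ all equal one multiple of $C$. Hence $P_3$ is scalar. By flattening, $P+D^kP_3$ is a sum of spectra of balanced columns for all large $k$. By (3), the spectrum
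$$P+D^k(P_3+E+E^*)$$
is a combination of spectra of balanced rows, including $\kappa$, and also a combination of spectra of balanced columns. All its coefficients are small when $k$ is large. Clearing denominators finishes the proof. ∎

Now fix spaces $X_0$ and $Y_0$. A *cell* is a triple $(u,y,a)\in X_0\times Y_0\times W$ with $a$ small, and it is identified with $(tu,t'y,\tau_t\tau_{t'}^*a)$. Let $\mathcal A$ be the free abelian group on the cells, with $(u,y,0)=0$.

A *labelled row* is a good row on a space $F$, with a position $y\in Y_0$ and a linear map $\ell:F\to X_0$. Its *cell sum* is $\sum'(\ell\alpha,y,\kappa_\alpha)$. Labelled columns are the mirror image. Let $\mathcal N\le\mathcal A$ be generated by all cell sums. Let $\mathcal N_0\le\mathcal N$ be generated by the differences of the cell sums of two rows, or of two columns, with the same position.

If a cell of a row equals a cell of a column, then suitable representatives $\alpha_e,\beta_e$ turn the two cells into an edge. So labelled rows and columns with equal total cell sums form a closed network placed in $(X_0,Y_0)$.

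**Lemma 5.** (i) *Every element of $\mathcal N$ is a sum of cell sums of rows minus a sum of cell sums of columns.*

(ii) *Every matched frame can be made separated by adding the vertices of some placed closed networks as outer vertices and changing some edges.*

*Proof.* By Lemmas 4 and 2, every good row lies in a properly placed closed network without multiple edges. Linear maps into $(X_0,Y_0)$ give this row any prescribed labels. The same holds for columns, and (i) follows.

For (ii), let $e=rc$ be an edge with an inner end. Some labelled row contains the cell of $e$, by filling. So there is a placed closed network without multiple edges that has an edge $r'c'$ with the same cell. We may *rescale* a column by $t\in\mathbb F_p^*$: we multiply its position and the vectors $\alpha$ of its edges by $t$, and replace it by its conjugate. Rows are rescaled similarly. We may therefore assume that $r'c'$ has the same two positions and the same coefficient as $e$. Replace the edges $rc,r'c'$ by $rc',r'c$, and do this for each such $e$ with a new network.

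No edge now joins two inner vertices, and each outer vertex has at most one edge to an inner vertex. The edges from rows with $K_r\ne0$ to outer columns end at distinct new columns. Rescaling these columns makes proportional images in $F_r/K_r$ equal. The mirror operation treats the columns. ∎

### C. A counting lemma

Let $L\le W$ be the group generated by the differences of elements of $S^Z$, and let $L^*$ be its mirror image. Choose $c_0$ so that the groups generated by $S-S$ and by $S^*-S^*$ both contain $p^{c_0}\mathbb Z^d$.

Suppose that $a\in W$ takes values in $p^{-b}\mathbb Z[\zeta]^d$ and depends on at most $b$ coordinates of $z$. Then $\hat a$ takes values in $p^{h-2b}\mathbb Z[\zeta]^d$, so
$$a\in\mathbb Z[\zeta]L^*\qquad\text{if }h\ge2b+c_0.\tag{4}$$

A matrix $X_0\times Y_0\to W$ is *integral* if it is a sum of matrices of the following kinds:

- matrices with one nonzero row, which takes values in $L$;
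- matrices with one nonzero column, which takes values in $L^*$;
- matrices with one nonzero entry, which lies in $\mathbb Z[\zeta]L+\mathbb Z[\zeta]L^*$.

The *matrix* of a cell $(u,y,a)$ is obtained by adding $\tau_t\tau_{t'}^*a$ at $(tu,t'y)$ for all $t,t'\in\mathbb F_p^*$. Its *energy* is $\langle a,a\rangle$, where $\langle a,b\rangle=\sum_z\mathrm{Tr}(a(z)b(z)^H)$ is a $d\times d$ matrix over $R$. We extend both notions additively to $\mathcal A$. Every cell sum has energy $|Z|C$.

**Lemma 6.** *An integer combination of cells with tiny coefficients lies in $\mathcal N_0$ if its energy is zero and its matrix is integral.*

*Proof.* We compute in $\mathcal A/\mathcal N_0$.

*Step 1: cells are quadratic in $a$.* Fix $y$ and $\ell:\mathbb F_p^2\to X_0$. Fill a background $\mu$ on $\mathbb F_p^2$ that has mean zero and small coefficients, choosing $g_{x,z}$ to depend only on $\mu(x)(z)$. Extend $\ell$ by zero. The cell sum is
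$${\sum}'(\ell\alpha,y,\mu_\alpha)+\sum_{x,z}H_{x,z}\big(\mu(x)(z)\big)$$
for certain functions $H_{x,z}$, and its class does not depend on $\mu$. Hence the mixed difference of the first sum vanishes for any two increments of $\mu$ with disjoint supports in $\mathbb F_p^2\times Z$.

Take the increments with coefficients $a$ and $b\zeta^{-kj}$ at $\alpha=(1,j)$, $j\in\mathbb F_p$, where $k\ne0$. They are supported on $x_2=0$ and on $x_2=k$. Varying only $\mu_{(1,0)}=c$ shows that $\Delta_a\Delta_b(u,y,c)$ does not depend on $c$ when $a,b,c$ are tiny. Call this class $B_{u,y}(a,b)$. It is symmetric and locally biadditive. A locally additive map $g$ extends to $W$ by $g(a)=p^ig(p^{-i}a)$ for large $i$, so $B_{u,y}$ extends to a biadditive map on $W\times W$.

With $\ell(1,j)=u+ju'$, the same increments give $\sum_jB_{u+ju',y}(a,b\zeta^{-kj})=0$ for $k\neq0$. Replace $b$ by $b\zeta^{kj_0}$ and sum over $k\ne0$. We obtain
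$$B_{u+j_0u',y}(a,pb)=\sum_jB_{u+ju',y}(a,b).$$
So $B_{u,y}$ does not depend on $u$. By the mirror argument it does not depend on $y$. Call it $B$. It is invariant under every $\tau_t$, because of the identification of cells.

*Step 2: the quadratic part depends only on the energy.* The increments $\mathrm{Tr}(a\zeta^{x_1})$ and $\mathrm{Tr}(b\zeta^{x_1})$ show that $B(a,b)=0$ when $a$ and $b$ have disjoint supports. Thus $B(a,b)=\sum_zB_z(a(z),b(z))$. By the mirror argument, $B(a,b)=0$ when $\hat a$ and $\hat b$ have disjoint supports. Take $a(z)=e\zeta^{w\cdot(z-z_0)}$ and $b(z)=e'\zeta^{w'\cdot(z-z_0)}$ with $e,e'\in O^d$, and sum over $w'$. Only $w'=w$ contributes, so
$$B_{z_0}(e,|Z|e')=\sum_zB_z\big(e\zeta^{w\cdot(z-z_0)},e'\zeta^{w\cdot(z-z_0)}\big).$$
The case $w=0$ shows that $B_z$ does not depend on $z$. The case $w\ne0$ then gives $B_z(\zeta e,\zeta e')=B_z(e,e')$.

Hence $B_z(e,e')$ is an additive function of $ee'^H$. By Galois invariance it is an additive function of $\mathrm{Tr}(ee'^H)$. So $B(a,b)=\rho(\langle a,b\rangle)$ for an additive map $\rho$ with $\rho(N)=\rho(N^T)$.

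The matrix $\langle a,a\rangle$ is symmetric with diagonal in $2R$, so it equals $N+N^T$ for some $N$ over $R$. The value $\tilde\rho(N+N^T)=\rho(N)$ is well defined. For tiny $a$ we get
$$(u,y,a)=\Lambda_{u,y}(a)+\tilde\rho(\langle a,a\rangle),\tag{5}$$
where $\Lambda_{u,y}$ is additive on $W$ and respects the identification of cells.

*Step 3: the additive part.* For $G:X_0\to(R^d)^Z$ with coefficients $G_u$, put
$$\Lambda_y(G)={\sum}'\Lambda_{u,y}(G_u)+\Lambda_{0,y}(-\zeta G_0).$$
The map $\Lambda_{0,y}$ is Galois invariant, so $\Lambda_{0,y}(a)=\Lambda_{0,y}(-\zeta\,\mathrm{Tr}\,a)$. By (5), a labelled row with tiny coefficients therefore has class $\Lambda_y(\kappa\circ\ell^T)+\tilde\rho(|Z|C)$.

Every map $X_0\to S^Z$ occurs as $\kappa\circ\ell^T$: extend it to a balanced row on a larger space, and flatten. Hence $\Lambda_y(G)=0$ whenever $G$ takes values in $L$. In particular $\Lambda_{u,y}(a)=\Lambda_y(\mathrm{Tr}(a\zeta^{u\cdot x}))=0$ for $a\in\mathbb Z[\zeta]L$. It follows that every value of $\Lambda_{u,y}$ has order a power of $p$.

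For a matrix $A$, put $\Lambda(A)=\sum_{u,y}\Lambda_{u,y}(A(u,y))$. If $A$ has a single nonzero row $G:X_0\to(R^d)^Z$, at $y$, then $\Lambda(A)=(p-1)\Lambda_y(G)$. With the mirror statements, this shows that $\Lambda$ kills all integral matrices.

Now let $\Pi$ be as in the lemma. By (5), its class equals its additive part, which has order a power of $p$. Also $(p-1)^2$ times this class is $\Lambda$ of the matrix of $\Pi$, which is $0$. So the class is $0$. ∎

### D. Completion

**Lemma 7.** *Let $\mathcal S$ consist of $k\ge1$ lines of $X_0$ and $k$ lines of $Y_0$. For all large $N$ there are spaces $X\supseteq X_0$ and $Y\supseteq Y_0$ of dimension $N$, and a packing whose support is the complement of $\mathcal S$.*

*Proof.* First take one pair $\langle y\rangle,\langle u\rangle$. Choose a labelled row $r$ at $y$ and a labelled column $c$ at $u$, with tiny coefficients and zero maps $\ell$. The difference of their cell sums has energy zero. Modulo $L$, the rows of the matrix of $r$ equal the constant $s_0$, so this matrix is integral by (4). The same holds for $c$. By Lemma 6 there is an identity of cell sums
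$$\Big(r+\sum r_i\Big)-\Big(c+\sum c_j\Big)=\sum r_i'-\sum c_j',$$
where $r_i,r_i'$ have the same position and $c_j,c_j'$ have the same position.

By Lemma 5(i), we can add the same rows and columns to both sides and make both sides zero. This gives two placed closed networks with the same positions, except that the first also contains $r$ and $c$. Declare $r,c$ inner, with $F'_r=F'_c=0$. Apply Lemma 5(ii) to the first network, and add the new closed networks to the second as well.

Merge corresponding vertices, taking the direct sum of their spaces and keeping both sets of edges. The result is a separated frame, and we apply Lemma 3. Each block carries a packing from either network. Using the first network on the negative blocks and the second on the positive blocks gives a packing whose support $\mathcal W$ lies outside $X_0$ and $Y_0$. The opposite choice gives a packing with support $\mathcal W\cup\{\langle y\rangle,\langle u\rangle\}$.

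Do this for $k$ pairs exhausting $\mathcal S$, in independent new coordinates. We obtain a set $\mathcal W$ such that $\mathcal W$ and $\mathcal W\cup\mathcal S$ are both supports of packings. We have also found packings of two consecutive sizes, so all large sizes occur.

Choose large coprime $a,a'$. Enlarge $\mathcal W$ by the support of a disjoint packing so that $\mathcal W\cup\mathcal S$ has size $(p^a-1)/(p-1)$. For a large multiple $N_1$ of $a$, Lemma 1(ii) partitions the lines on both sides of $\mathbb F_p^{N_1}\times\mathbb F_p^{N_1}$ into equally many images of $\mathcal W\cup\mathcal S$. On one image use the packing with support $\mathcal W$, and on the others use the larger packing. This proves the lemma for $N=N_1$.

Finally, let $N=N_1+N_2$, where $N_2$ is a large multiple of $a'$. Partition the lines in dimension $N_2$ into supports of packings of size $(p^{a'}-1)/(p-1)$. For each of these packings choose, on each side, a linear map $\omega:\mathbb F_p^{N_2}\to\mathbb F_{p^{N_1}}$ that is nonzero on its lines. Its images under the maps $y\mapsto(b\,\omega(y),y)$, $b\in\mathbb F_{p^{N_1}}$, cover every line above its support exactly once. This covers all lines outside $\mathbb F_p^{N_1}$. Every large $N$ has the form $N_1+N_2$. ∎

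## V. The main construction

**Theorem 1.** *Let $S,S^*,s_0,s_0^*,\delta,\delta^*,\nu,\nu^*$ be as in the first paragraph of Section IV. Conditions (C1)–(C4) hold if and only if, for every sufficiently large even $n$, there is a function $f:\mathbb F_p^n\to S$ such that $\hat f$ takes values in $S^*$, $f(0)=s_0$, $\hat f(0)=s_0^*$, and*
$$|f^{-1}(s)|=\delta_sq^2+\nu_sq\ \ (s\in S),\qquad|\hat f^{-1}(s)|=\delta^*_sq^2+\nu^*_sq\ \ (s\in S^*),$$
*where $q=p^{n/2}$.*

*Proof.* Suppose that such functions exist. Since $f$ and $\hat f$ are rational, both are invariant under $\mathbb F_p^*$, which gives (C4). For $a\ne0$, the value $\hat f(a)$ lies in the $R$-module generated by $S-S$. With the symmetric statement, this gives (C1). The identities $\sum f=q\hat f(0)$, $\sum\hat f=qf(0)$ and $\sum ff^T=\sum\hat f\hat f^T$ give (C2) and (C3).

Now assume (C1)–(C4). Note that $s_0\equiv m_1(\delta+\nu)=s_0^*$. We construct a matrix all of whose rows and columns are rows and columns in the sense of Section IV. Constants below do not depend on $h$.

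*Step 1: the row and the column at the origin.* Fix a small power $\eta$ of $p$, and then a large power $Q$ of $p$. For $c\in\mathbb F_Q$ put $\eta_0=\eta$, $\eta_1=-\eta$, and $\eta_c=0$ otherwise. The probability vectors
$$\pi_c=\delta+\eta_c(e_{s_0}-\delta),\qquad\pi_c^*=\delta^*+\eta_c\nu^*$$
both have mean $\eta_cs_0$. Choose $g_c:\mathbb F_Q\to S$ with law $\pi_c$. Since $\pi_0\equiv e_{s_0}$, we can take $g_0$ invariant under $\mathbb F_p^*$, with $g_0(0)=s_0$. Choose the maps $g_c^*$ in the same way, using (C4).

Let $Z=\mathbb F_Q^{2j}$ with the trace inner product, so that $p^h=Q^j$. Put
$$\omega(z)=\sum_{i\le j}z_iz_{j+i}^{Q-2},\qquad\omega^*(w)=-\sum_{i\le j}w_{j+i}w_i^{Q-2}.$$
For each nontrivial additive character $\psi$ of $\mathbb F_Q$, summing first over $z_1,\dots,z_j$ shows that $\widehat{\psi\circ\omega}=\psi\circ\omega^*$. Since $\sum\eta_c=0$, the element $m\in W$ given by $m(z)=\eta_{\omega(z)}s_0$ satisfies $\hat m(w)=\eta_{\omega^*(w)}s_0$. Also $\sum_z\eta_{\omega(z)}=\sum_w\eta_{\omega^*(w)}=p^h\eta$.

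Consider the row in the variables $x_0,\dots,x_{2j}\in\mathbb F_Q$ whose slice at $z$ is
$$g_0(x_0)\ \ \text{if }\omega(z)=0,\qquad g_{\omega(z)}\Big(\sum_{i=1}^{2j}z_ix_i^{Q-2}\Big)\ \ \text{otherwise}.$$
This slice has law $\pi_{\omega(z)}$. Replace each $\mathbb F_p$-coordinate $\xi$ of the variables by $\xi+\sum_{i\le h^2}\xi_i'(\xi_i'')^{p-1}$, with new variables for each $\xi$. This preserves the laws. Each coefficient at a nonzero frequency acquires at least $h^2$ factors of modulus at most $1-1/p$.

Call the resulting row $o$, its space $X_1$, and its coefficients $a_u$. Then
$$\dim X_1=O(h^3),\qquad a_0=m,\qquad o(0)(0)=s_0,\qquad\max_{u\ne0}\|a_u\|\to0\ \ (h\to\infty).$$
The function $o(x)(z)$ is invariant under $(z,x)\mapsto(tz,tx)$. Hence $\tau_t^*a_u=a_u$, so $\hat a_u$ takes values in $R^d$.

Using $\omega^*$ and the $g_c^*$, define in the same way a column $o^*$ on a space $Y_1$ of the same dimension. Its coefficients $b_y$ take values in $R^d$, and $b_0=m$.

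*Step 2: their neighbours.* Represent each line of $X_1$ or $Y_1$ by the vector whose last nonzero coordinate is $1$. For each representative $u$, choose a column $\gamma_u$ whose slice at $w$ has law $\delta^*+\lambda^*(\hat a_u(w))$. For each representative $y$, choose a row $\gamma_y$ whose slice at $z$ has law $\delta+\lambda(b_y(z))$. For one $u$ and one $y$, add to all these laws the vectors
$$\frac{(1-\eta)(\nu^*-\lambda^*(s_0))}{(p-1)p^h}\qquad\text{and}\qquad\frac{\nu-\eta(e_{s_0}-\delta)-\lambda(s_0^*-\eta s_0)}{(p-1)p^h},$$
respectively. These vectors have entries in $R$ by (C4), and they have entry sum zero and mean zero. All laws are positive when $h$ is large. The means of $\gamma_u$ and $\gamma_y$ are $a_u$ and $b_y$. We make their other coefficients tiny by flattening. At $tu$ and $ty$ we use the conjugates.

Define the *excess* of a row as the sum over its slices of the law minus $\delta$, and that of a column as the mirror image. We have
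$$\sum_{y\ne0}\sum_zb_y(z)=p^h(s_0^*-\eta s_0),\qquad\sum_{u\ne0}\sum_w\hat a_u(w)=p^h(1-\eta)s_0 .$$
Therefore
$$\begin{aligned}&o\text{ and the }\gamma_y\ (y\ne0)\text{ have total excess }p^h\nu,\\ &o^*\text{ and the }\gamma_u\ (u\ne0)\text{ have total excess }p^h\nu^*.\end{aligned}\tag{6}$$

For a $W$-valued function $G$, let $\mathcal E(G)$ be the average over $x$ of $\sum_zG(x)(z)G(x)(z)^H$. By (6) and Parseval's identity,
$$\sum_{u\ne0}\mathcal E(\gamma_u-a_u)=|X_1||Z|C+p^hm_2(\nu^*)-\mathcal E(o^*)-\mathcal E(o)+\mathcal E(m).$$
The mirror formula and (C3) give
$$\sum_{u\ne0}\mathcal E(\gamma_u-a_u)=\sum_{y\ne0}\mathcal E(\gamma_y-b_y).\tag{7}$$

Let $T=\mathbb F_p^k$ with $k=\lceil4\log_ph\rceil$, and let $\Theta$ run over the orbits of $\mathbb F_p^*$ on $T$, including $\{0\}$. For each representative $u$ and each $\Theta$, let $\xi_{u,\Theta}$ range over a separate copy $F_{u,\Theta}$ of the space of $\gamma_u$. Replace $\gamma_u$ by the column
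$$a_u+\sum_\Theta1_\Theta(t)\big(\gamma_u(\xi_{u,\Theta})-a_u\big),\qquad t\in T,\tag{8}$$
which has the same laws. Regard it as a function on $Y_0=Y_1\oplus T\oplus\bigoplus F_{u,\Theta}$, and give it the position $u$. The mirror construction for the $\gamma_y$ defines $X_0$.

The cells of the $\Theta$-terms in (8) have tiny coefficients. As $u$ and $\Theta$ vary, these cells lie on distinct lines of $Y_0$, outside $Y_1\oplus T$. Let $\Pi_\Theta\in\mathcal A$ be the sum of the cells of the $\Theta$-terms of the rows, minus the corresponding sum for the columns.

*Step 3: $\Pi_\Theta\in\mathcal N_0$.* The energy of $\Pi_\Theta$ is zero by (7). We show that the matrix of its column part is integral. The row part is the mirror image, and Lemma 6 then applies.

The Fourier coefficients $c_\beta$ of $1_\Theta$ lie in $p^{-k}\mathbb Z$. Let $\sigma\in W$ have $\hat\sigma$ constantly equal to $s_0^*$. Modulo $L^*$ we have $1_\Theta\gamma_u=1_\Theta\sigma$, and $c_\beta\sigma\in\mathbb Z[\zeta]L$ by the mirror image of (4). It remains to treat the matrix with entries $c_\beta a_u$ at $(u,\beta)$, $u\neq0$. Its row $\beta$ is $c_\beta(o-m)$.

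As a function of $(z,x)$, we can write $o-m=g(P_1,\dots,P_b)$ with polynomials $P_i$ over $\mathbb F_p$. Here $b$, the map $g:\mathbb F_p^b\to R^d$ and a bound on the degrees do not depend on $h$. Lift the coordinates and the coefficients of the $P_i$ to $\{0,\dots,p-1\}$, and regard $g$ as a $p$-periodic function on $\mathbb Z^b$. On such functions the operator $\Delta_i^p$ is divisible by $p$. Hence in Newton's expansion
$$g(n_1,\dots,n_b)=\sum_{l_1,\dots,l_b\ge0}\Delta_1^{l_1}\cdots\Delta_b^{l_b}g(0)\prod_i\binom{n_i}{l_i},$$
all coefficients outside a range $l_i=O(k)$ lie in $p^{k+c_0}\mathbb Z^d$. These terms contribute a function with values in $L$ to $c_\beta(o-m)$.

Each remaining product is an integer-valued polynomial of degree $O(k)$ in the coordinates. It is thus an integer combination of products of binomial coefficients, each product involving $O(k)$ coordinates. The Fourier coefficients in $x$ of these terms have denominators $p^{O(k)}$ and depend on $O(k)$ coordinates of $z$. Since $k=O(\log h)$, they satisfy (4) when $h$ is large.

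*Step 4: closing the cells of $\Pi_\Theta$.* We define a frame with two groups of inner vertices. In each case the label map is the inclusion on $F'$ and is zero on the variables of the filling.

- *Positive group.* For each column cell $(u,y,a)$ of $\Pi_\Theta$, take a good row at $y$ with $F'=\langle u\rangle$ and background $\mathrm{Tr}(a\zeta^{u\cdot x})$. Take the mirror image for each row cell.
- *Negative group.* Fix $t_1\in T\setminus\Theta$, and put $\phi=1_\Theta-|\Theta|1_{\{t_1\}}$, with coefficients $\phi_\beta$. For each representative $u$, fill a column at $u$ with $F'=T\oplus F_{u,\Theta}$ as follows. For $t\in\Theta$ it equals $\gamma_u(\xi_{u,\Theta})$. For $t=t_1$ its laws are $\delta^*-|\Theta|(\pi-\delta^*)$, where $\pi$ is the corresponding law of $\gamma_u$. For all other $t$ its laws are $\delta^*$. This column is good for large $h$, and its background is the $\Theta$-term of (8) plus $a_u\phi(t)$. For each representative $\beta$ of a line of $T$, take a good row at $\beta$ with $F'=X_1$ and background $\sum'_u\mathrm{Tr}(\phi_\beta a_u\zeta^{u\cdot x})$. Add the mirror images of these columns and rows.

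We check that the last background can be filled. In the sum $\sum'_ua_{tu}\zeta^{tu\cdot x}$ with $t\in\mathbb F_p^*$, group the terms by the position of the last nonzero coordinate of $u$. Each group is an average of values of $o$ multiplied by roots of unity. So the entries of this sum are $O(h^3)$. All conjugates of $\phi_\beta$ are $O(1/|T|)=O(h^{-4})$, so the entries of the background tend to $0$. We now fix a sufficiently large $h$.

Count row cells positively and column cells negatively. The cells inside the subspaces $F'$ add up to $-\Pi_\Theta$ in the positive group and to $\Pi_\Theta$ in the negative group. By Step 3, the remaining cells of each group add up to an element of $\mathcal N$. By Lemma 5, each group extends by outer vertices to a separated matched frame. The union of these two frames is a separated frame, since all inner positions lie on distinct lines.

Apply Lemma 3 to this union. From each positive block keep only the cover of the positive frame, and from each negative block keep only the cover of the negative frame. For $\varphi\ne\iota$, both groups are present in the image of $\varphi$, and their cells inside the subspaces $F'$ match. For $\iota$, only the positive group is present, and its cells match the $\Theta$-terms of Step 2.

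Do this for every $\Theta$, with independent new coordinates. Put $o$ at $y=0$ and $o^*$ at $u=0$. Every nonzero coefficient of a row now agrees with the coefficient of a column at the same place, and conversely. We have thus defined a matrix $A_0$. Its rows are $o$, the rows of Step 2, some balanced rows, and zero rows, and the same holds for its columns.

*Step 5: completion.* Compute $\sum_{u,y,z}A_0(u,y)(z)A_0(u,y)(z)^H$ by rows and by columns. By (6) and (C3), the matrix $A_0$ has equally many nonzero rows and nonzero columns. By Lemma 7, for every large $N$ we can add a packing that fills all zero rows and columns in dimension $N$. Call the result $A:X\times Y\to W$, and define on $Z\oplus X\oplus Y$
$$f(z,x,y)=\sum_uA(u,y)(z)\zeta^{u\cdot x}.\qquad\text{Then}\quad\hat f(w,u,v)=\sum_y\widehat{A(u,y)}(w)\zeta^{-y\cdot v}.$$
So $f$ takes values in $S$, $\hat f$ takes values in $S^*$, $f(0)=s_0$ and $\hat f(0)=s_0^*$.

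Here $n=2h+2N$ and $q=p^h|X|$. By (6), $|f^{-1}(s)|=\delta_sq^2+|X|p^h\nu_s$, and similarly for $\hat f$. Passing to the standard inner product changes $\hat f$ only by a linear substitution. ∎

**Remark 1.** Lemmas 2 and 4 alone give packings, and a packing vanishes on the row $y=0$ and the column $u=0$. Filling these with constants would force $s_0=s_0^*$. Steps 1–4 remove this restriction, and every application below has $s_0\ne s_0^*$.

## VI. Applications

### A. Partial difference sets of negative Latin square type

**Theorem 2.** *Let $k\ge1$, and let $\delta_0,\dots,\delta_k\in\mathbb Z[1/p]$ be positive with sum $1$. Let $n$ be even and sufficiently large. Put $r_0=\delta_0q-1$ and $r_i=\delta_iq$ for $i\ge1$. Then $\mathbb F_p^n\setminus\{0\}$ has a partition into partial difference sets $D_0,\dots,D_k$ of negative Latin square type with parameters $r_0,\dots,r_k$ if and only if $p-1$ divides every $2r_i$. For $p=2$ and $p=3$ the partition always exists.*

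*Proof.* A set with integer character sums is invariant under $\mathbb F_p^*$. Hence $p-1$ divides $r_i(q+1)$, and so it divides $2r_i$.

Conversely, let $e_0,\dots,e_k$ be the unit vectors of $\mathbb Q^{k+1}$, and put $\delta=(\delta_i)$. Take $s_i=e_i-\delta$ and $s_i^*=-s_i$. Index both sets by $i$, and put $\delta^*=\delta$ and $\nu=\nu^*=\delta-e_0$. Conditions (C1) and (C2) are immediate. We have $m_1(\nu)=-s_0=s_0^*$ and $m_1(\nu^*)=s_0$, and the second moments agree. Condition (C4) reads $2\delta\equiv2e_0$, which is the hypothesis.

Let $f$ be given by Theorem 1, and put $D_i=f^{-1}(s_i)\setminus\{0\}$. Then $|D_i|=r_i(q+1)$. If $a\ne0$ and $\hat f(a)=s_j^*$, the $i$-th coordinate gives $\chi_a(D_i)=r_i-q$ for $i=j$ and $\chi_a(D_i)=r_i$ for $i\neq j$. ∎

**Remark 2.** These partitions are amorphic association schemes. With all $\delta_i=p^{-m}$ and $p\in\{2,3\}$, they give NLP-packings, and elliptic strongly regular bent functions, in the sense of [12] for every $m$.

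### B. Bent partitions and codebooks

**Theorem 3.** *For every $m\ge1$ and all sufficiently large even $n$, there is a vectorial dual-bent function $F:\mathbb F_3^n\to\mathbb F_{3^m}$ with $F(0)=0$, $F(-x)=F(x)$ and $(F_\alpha)^*=(F^*)_\alpha$, all of whose components are weakly regular with sign $\varepsilon=-1$. Its level sets form a bent partition of depth $3^m$, and every bent function generated by this partition is weakly regular but not regular.*

*Proof.* In the proof of Theorem 2, index the parts by $\mathbb F_{3^m}$ and take all $\delta_i=3^{-m}$. Define $F$ and $F^*$ by $f(x)=s_{F(x)}$ and $\hat f(a)=-s_{F^*(a)}$. Let $B:\mathbb F_{3^m}\to\mathbb F_3$ take each value equally often. Pairing $f$ with the vector $(\zeta^{B(i)})_i$ gives
$$\sum_x\zeta^{B(F(x))-a\cdot x}=-q\,\zeta^{B(F^*(a))}.$$
This proves the statement on the partition. The choice $B(i)=\mathrm{Tr}_1^m(\alpha i)$ gives the statement on the components. The function $F$ is even because $f$ is invariant under $\mathbb F_3^*$. ∎

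**Remark 3.** Thus the hypotheses of [1, Theorems 1, 7 and 8] on $F$ can be met with $\varepsilon=-1$ for every $m$. This matters because, for $p=3$, the asymptotic optimality proved there requires $m\to\infty$.

**Theorem 4.** *Let $\delta\in\mathbb Z[1/p]$ with $0<\delta<1$ and $2\delta\equiv0$. For all sufficiently large even $n$ there is a $(q^2,K)$ codebook $\mathcal C_D$ with $K=\delta q(q+1)$ whose cross-correlations have the distribution*
$$\mathbf c_a\mathbf c_b^H=\begin{cases}-\dfrac{1-\delta}{\delta(q+1)},&q^2K\text{ times},\\[2mm] \dfrac1{q+1},&q^2(q^2-1-K)\text{ times},\end{cases}$$
*where $a\neq b$.*

*Proof.* Take $D=D_1$ in Theorem 2, with $(\delta_0,\delta_1)=(1-\delta,\delta)$. The value $\hat f(a)=s_1^*$ occurs for exactly $K$ vectors $a$, all nonzero. For these vectors $\chi_a(D)=-(1-\delta)q$. For the other $a\ne0$ we have $\chi_a(D)=\delta q$. ∎

**Remark 4.** More generally, take $S=\{1-\delta,-\delta\}$ and any finite $S^*\subset\mathbb Q$. Theorem 1 then decides whether, in all large even dimensions, a codebook $\mathcal C_D$ can have the cross-correlations $qs/K$, $s\in S^*$, with multiplicities of the stated form.

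### C. Three-weight codes

Kiermaier et al. [16, Conjecture 3.3] conjectured that a projective binary code of length $K$ with three nonzero weights $w_1<w_2<w_3$ and $w_1+w_2+w_3=3K/2$ must have $w_2=K/2$. Such codes give strongly walk-regular graphs.

**Theorem 5.** *For all sufficiently large even $n$, with $q=2^{n/2}$, there is a projective binary code of dimension $n$ and length $K=\frac7{16}q^2-\frac12q$ whose nonzero weights are*
$$w_1=\frac K2-\frac{3q}8,\qquad w_2=\frac K2+\frac q8,\qquad w_3=\frac K2+\frac q4.$$
*In particular, the conjecture is false.*

*Proof.* Take $S=(\frac9{16},-\frac7{16})$, $\delta=(\frac7{16},\frac9{16})$, $\nu=(-\frac12,\frac12)$ and $s_0=-\frac7{16}$. Take
$$S^*=\Big(-\frac12,-\frac14,\frac34\Big),\quad\delta^*=\Big(\frac{12}{64},\frac{33}{64},\frac{19}{64}\Big),\quad\nu^*=\Big(\frac12,-\frac3{16},-\frac5{16}\Big),\quad s_0^*=-\frac12.$$
Both difference sets generate $\mathbb Z[1/2]$, and (C4) is vacuous for $p=2$. Direct calculation gives
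$$m_1(\delta)=m_1(\delta^*)=0,\qquad m_2(\delta)=m_2(\delta^*)=\tfrac{63}{256},$$
$$m_1(\nu)=-\tfrac12,\qquad m_1(\nu^*)=-\tfrac7{16},\qquad m_2(\nu)=m_2(\nu^*)=-\tfrac1{16}.$$
Let $f$ be given by Theorem 1, and put $D=f^{-1}(\frac9{16})$. Then $0\notin D$ and $|D|=K$. For $a\ne0$, the word $(a\cdot x)_{x\in D}$ has weight $(K-q\hat f(a))/2>0$, and all three values occur. ∎

## VII. Conclusion

We determined when a function on $\mathbb F_p^n$ and its Fourier transform can have fixed rational value sets with multiplicities $\delta q^2+\nu q$, where $\delta,\nu\in\mathbb Z[1/p]$ and $\delta>0$, in all large even dimensions. This gave negative Latin square type partitions with all admissible densities in $\mathbb Z[1/p]$, ternary bent partitions of negative sign and every depth $3^m$, and counterexamples to a conjecture on three-weight codes. Two questions remain open.

- Theorem 2 keeps the densities fixed while $n$ grows. Given $\epsilon>0$ and a large power $q$ of $p$, is there a negative Latin square type set for every $r\in[\epsilon q,(1-\epsilon)q]$ with $(p-1)\mid2r$?
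- The dimensions produced by the proof are very large. What is the least $n$ in Theorem 3, already for $m=2$?

## References

[1] Y. Wei, J. Wang, F.-W. Fu and W. Yin, "New families of asymptotically optimal codebooks from vectorial dual-bent functions," arXiv:2606.29950, 2026.

[2] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[3] D. M. Mesner, "A new family of partially balanced incomplete block designs with some Latin square design properties," *Ann. Math. Statist.*, vol. 38, 1967.

[4] R. Calderbank and W. M. Kantor, "The geometry of two-weight codes," *Bull. London Math. Soc.*, vol. 18, 1986.

[5] A. E. Brouwer, "Some new two-weight codes and strongly regular graphs," *Discrete Appl. Math.*, vol. 10, 1985.

[6] L. D. Baumert, W. H. Mills and R. L. Ward, "Uniform cyclotomy," *J. Number Theory*, vol. 14, 1982.

[7] J. A. Davis and Q. Xiang, "Amorphic association schemes with negative Latin square type graphs," arXiv:math/0409401.

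[8] T. Feng, B. Wen, Q. Xiang and J. Yin, "Partial difference sets from quadratic forms and $p$-ary weakly regular bent functions," arXiv:1002.2797.

[9] Y. M. Chee, Y. Tan and X. D. Zhang, "Strongly regular graphs constructed from $p$-ary bent functions," arXiv:1011.4434.

[10] K. Momihara and Q. Xiang, "Lifting constructions of strongly regular Cayley graphs," *Finite Fields Appl.*, vol. 26, 2014.

[11] J. Polhill, J. A. Davis and K. Smith, "A new product construction for partial difference sets," *Des. Codes Cryptogr.*, vol. 68, 2013.

[12] J. Jedwab and S. Li, "Packings of partial difference sets," arXiv:2012.00979.

[13] J. Sánchez Menchén, D. Schwarz, S. Brouhard, J. Martin, B. Rebele-Henry and S. Ritchie, "Negative Latin-square-type partial difference sets in non-elementary abelian 2-groups," arXiv:2607.19842, 2026.

[14] N. Anbar and W. Meidl, "Bent partitions," *Des. Codes Cryptogr.*, vol. 90, 2022.

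[15] J. Wang, Y. Wei and F.-W. Fu, "Further results on bent partitions," arXiv:2509.16911, 2025.

[16] M. Kiermaier, S. Kurz, P. Solé, M. Stoll and A. Wassermann, "On strongly walk regular graphs, triple sum sets and their codes," arXiv:2012.06160.

[17] E. R. van Dam, "Strongly regular decompositions of the complete graph," *J. Algebraic Combin.*, vol. 17, 2003.

[18] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, 1997.

[19] R. L. McFarland, "A family of difference sets in non-cyclic groups," *J. Combin. Theory Ser. A*, vol. 15, 1973.

[20] J. F. Dillon, *Elementary Hadamard Difference Sets*, Ph.D. thesis, University of Maryland, 1974.

[21] R. M. Wilson, "Cyclotomy and difference families in elementary abelian groups," *J. Number Theory*, vol. 4, 1972.

[22] J. E. Graver and W. B. Jurkat, "The module structure of integral designs," *J. Combin. Theory Ser. A*, vol. 15, 1973.

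[23] P. Keevash, "The existence of designs," arXiv:1401.3665.

[24] V. Gruslys, I. Leader and T. S. Tan, "Tiling with arbitrary tiles," *Proc. London Math. Soc.*, vol. 112, 2016.
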